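\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Low-Degree Thresholds for Data Reconstruction\\ from Aggregate Statistics and Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

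\begin{document}
\maketitle

\begin{abstract}
We determine how many exact statistics, each summed over $m$ independent records, a low-degree polynomial needs in order to reconstruct one record. Any hypercontractive family of $p\le m^{2-\varepsilon}$ statistics is useless to attacks of degree $m^{c}$, even when the attacker holds $m^c$ arbitrary bits about the target, for some $c>0$. The bound needs no added noise and does not involve the dimension $d$ of the records. For Gaussian inputs with noisy labels, it applies to the batch gradient of every bounded-degree polynomial model at adversarial weights, and of every two-layer ReLU network with incoherent weights and bounded biases. For polynomial models we give a matching attack. The threshold is therefore $p=m^2$ up to logarithmic factors, although $O(md\log m)$ parameters suffice for an unrestricted attacker. For ReLU networks our bounds match up to a further factor $d$. The proof builds a dual certificate by inverting the mean map of an exponential family, and bounds it through a tree expansion over pairs of records.
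\end{abstract}

\section{Introduction}

Many learning systems protect data by releasing only sums. A federated server that uses secure aggregation sees a gradient summed over many records~\cite{Bon17}, and a statistical agency publishes tables of marginals. Such sums can often be inverted. Small batches are recovered from their gradients both in practice~\cite{ZLH19} and provably~\cite{WLL23}, and a server that chooses the weights maliciously can attack large batches as well~\cite{Fowl22,Boe23}. How much protection aggregation gives on its own is thus a basic question about private learning~\cite{Elk23}.

Suppose that $p$ numbers are released about $m$ records in $\R^d$. Counting unknowns suggests that the records are determined once $p$ exceeds $md$, and beyond that point one cannot expect an information-theoretic guarantee. Recovering the records, however, means solving a large nonlinear system, and this may remain intractable for much larger $p$. The usual way to locate a threshold of this kind is to study estimators that are low-degree polynomials of the data~\cite{HS17,KWB22,SW22}.

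Two features of the problem make this difficult. There is no independent noise: the only thing hiding a record is the sum of the other records, which has the same structure as the signal. Also, the statistics may be chosen by the attacker, so a proof cannot rely on their particular form. The one closely related lower bound that we know of, due to Wein~\cite{Wein23}, treats the release of all moments up to a fixed order on the hypercube.

This leaves two questions. Is there a computational barrier that depends only on the number of released statistics? If so, how large must a model be before the gradient of a batch of size $m$ can be inverted efficiently? We show that, for low-degree attacks, there is such a barrier at $m\approx\sqrt p$, and that it can be reached.

\subsection{Main contributions}

Let $z_1,\dots,z_m$ be independent records with law $\pi$, and let $\Psi$ map a record to $\R^p$. The attacker knows $\pi$ and $\Psi$ and observes
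\[
T=\sum_{a=1}^m\Psi(z_a).
\]
The attacker also holds a \emph{$b$-bit hint} about the target $z_1$, meaning an arbitrary function $H=H(z_1)$ with at most $2^b$ values. The hint says which record is being asked about. In particular, an algorithm that recovers the unordered batch also recovers $z_1$ from a short identifying hint. For a vector-valued attribute $g$, put
\begin{equation}\label{eq:mmse}
\MMSE_{\le D}(g)=\inf_f\ \E\|g(z_1)-f(H,T)\|^2,
\end{equation}
where each coordinate of $f(h,\cdot)$ is a polynomial of degree at most $D$, and the dependence on $h$ is unrestricted. Thus $\MMSE_{\le0}(g)$ is the best error achievable from the hint alone.

Some assumption on $\Psi$ is needed, because a statistic supported on an event of probability $1/m$ can isolate a single record. We assume that no linear combination of the statistics is too localized.

\begin{definition}\label{def:hyper}
Let $\kappa\ge1$ and $\gamma\ge0$. The map $\Psi$ is \emph{$(\kappa,\gamma)$-hypercontractive} if the space $\cV=\operatorname{span}\{1,\Psi_1,\dots,\Psi_p\}$ lies in $L^2(\pi)$ and
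\[
\|v\|_t\le\kappa^{1/2-1/t}\,t^\gamma\,\|v\|_2\qquad\text{for all }v\in\cV,\ t\ge2 .
\]
\end{definition}

Polynomials of degree $q$ in Gaussian or uniform $\pm1$ variables satisfy this with $\kappa=1$ and $\gamma=q/2$. A larger $\kappa$ allows statistics that live on a $1/\kappa$ fraction of the population.

\subsubsection{Results}

We begin with the general bound. Write $\PP_\nu$ for the law of $T$ when $z_1\sim\nu$ and the other records have law $\pi$. The testing advantage $\Adv_{\le D}$ is defined in Section~\ref{sec:criteria}.

\begin{theorem}[General statistics]\label{thm:general}
For every $\gamma\ge0$ there is a constant $C_\gamma$ with the following property. Let $\Psi$ be $(\kappa,\gamma)$-hypercontractive, let $m\ge2$, $D\ge1$, $b\ge0$, and set
\[
\delta=C_\gamma\,\frac{\kappa\sqrt p}{m}\,D\,(D+b+\log m)^{2\gamma}.
\]
\begin{enumerate}
\item[(i)] \emph{(Estimation)}. For every $b$-bit hint and every attribute $g$ with finite fourth moment,
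\[
\MMSE_{\le D}(g)\ge\MMSE_{\le0}(g)-\delta\,(\E\|g\|^4)^{1/2}.
\]
\item[(ii)] \emph{(Testing)}. If $\delta\le1$, then any two probability measures $\nu,\nu'\le2^b\pi$ satisfy
\[
\Adv_{\le D}^2(\PP_{\nu'},\PP_\nu)\le1+\delta .
\]
\end{enumerate}
\end{theorem}

We apply this to gradients. A record is now a pair $(x,y)$. The input $x$ is standard Gaussian in $\R^d$ or uniform on $\{\pm1\}^d$. The label $y\in\{0,1\}$ has any conditional law with $\Pr(y=1\mid x)\in[\eta,1-\eta]$, for a fixed $\eta>0$. For a model $\net_\vartheta$ with $p$ parameters, the cross-entropy gradient is
\begin{equation}\label{eq:grad}
\Psi(x,y)=\big(\mathrm{sigmoid}(\net_\vartheta(x))-y\big)\,\nabla_\vartheta\net_\vartheta(x).
\end{equation}
We let $d\to\infty$ with $d\le m\le d^A$ for a fixed integer $A$. Reconstruction \emph{fails} if $\MMSE_{\le D}(x)=(1-o(1))d$ for every $b$-bit hint, which is the error of guessing zero. It \emph{succeeds} if $\MMSE_{\le D}(x)=o(d)$ for some $b$-bit hint. A model has \emph{degree $q$} if it is differentiable in $\vartheta$ and is a polynomial of degree at most $q$ in $x$ for every $\vartheta$.

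\begin{theorem}[Polynomial models]\label{thm:poly}
In the setting above, the following hold.
\begin{enumerate}
\item[(i)] \emph{(Lower bound)}. For every $q$ there is $C_0=C_0(q,\eta)$ such that, for every model of degree $q$ and every choice of weights, reconstruction fails whenever
\begin{equation}\label{eq:hard}
p\,(D+b+\log m)^{C_0}=o(m^2),\qquad b=o(d).
\end{equation}
\item[(ii)] \emph{(Upper bound)}. There are a model of degree $2A+3$ with $p\le m^2\log^{O(1)}m$, and a choice of its weights, for which reconstruction succeeds with $b=O(\log^4m)$ and $D=O(\log^2m)$.
\item[(iii)] \emph{(Unrestricted attacks)}. There are a model of degree $2A+3$ with $p=O(md\log m)$, and a choice of its weights, for which some estimator has error $o(d)$ given the same hint.
\end{enumerate}
\end{theorem}

For $m\ge d^{1+\varepsilon}$, parts (i) and (iii) give a polynomial gap between what a gradient determines and what a low-degree attack can extract from it.

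Next consider $\net_\vartheta(x)=\sum_{j=1}^n\alpha_j\max\{\ip{w_j,x}+\beta_j,0\}$, which has $p=n(d+2)$ parameters. Call its weights \emph{$K$-admissible} if all $w_j\ne0$ and
\[
|\beta_j|\le K\|w_j\|,\qquad
\frac{|\ip{w_i,w_j}|}{\|w_i\|\|w_j\|}\le\min\{1/2,\,n^{-1/K}\}\quad(i\ne j).
\]
A client can check this before computing a gradient. For a suitable constant $K$, it holds with high probability for Gaussian weights, zero biases and polynomial width.

\begin{theorem}[ReLU networks]\label{thm:relu}
Let the inputs be Gaussian.
\begin{enumerate}
\item[(i)] \emph{(Lower bound)}. For every $K\ge1$ there is $C_0=C_0(K,\eta)$ such that, for all $K$-admissible weights, reconstruction fails under~\eqref{eq:hard}.
\item[(ii)] \emph{(Upper bound)}. Let the labels be fair coins independent of the inputs. There is a $9(A+1)$-admissible network of width $n\le m^2\log^{O(1)}m$ for which reconstruction succeeds with $b=O(\log^4m)$ and $D=O(\log m)$.
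\end{enumerate}
\end{theorem}

The attacks in both parts (ii) run in polynomial time. For ReLU networks the critical width lies between $m^2/d$ and $m^2$, up to logarithms, and we do not close this gap.

Our lower bounds concern a single nonadaptive release. They are unconditional statements about polynomials, and are only evidence about other algorithms. In particular, they do not cover algebraic methods that exploit exact arithmetic, such as lattice attacks~\cite{Yu26}. They remain valid when independent noise is added to $T$, since one can condition on the noise.

\subsubsection{Framework and proof ideas}

The lower bound has three steps.

First, we look for a certificate. This is a function $u$ of the other $m-1$ records such that reweighting by $u$ has the same effect on every low-degree polynomial of $T$ as changing the target. If $u$ has small norm, the change cannot be detected.

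Second, we construct $u$ from the exponential family generated by $\Psi$. We index the family by its mean $c$ instead of its natural parameter. A degree-$k$ monomial in $c$ is then the expectation of an average over $k$-tuples of distinct records, and this average has variance $\binom{m-1}{k}^{-1}$.

Third, we bound the Taylor coefficients of the inverse mean map. They are sums over trees. The inner product of a tree's values at two independent records satisfies a scalar recursion, to which hypercontractivity applies. Each leaf contributes the $L^2$ norm of the reproducing kernel of the statistics, which is at most $\sqrt p$. This produces the ratio $\sqrt p/m$, whatever the statistics are.

For each model, it then remains to verify Definition~\ref{def:hyper}. The upper bounds embed the records as nearly orthogonal vectors in dimension roughly $m$, so that a few matrices with roughly $m^2$ entries separate them.

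\subsection{Related Work}

\paragraph{Gradient inversion}
Wang, Lee and Lei~\cite{WLL23} reconstruct batches smaller than the input dimension by extracting moment tensors from a gradient. Liu et al.~\cite{Liu24} study upper and information-theoretic lower bounds in that setting. Our ReLU attack extracts moments in the same way, at higher order, and handles $m\gg d$. Known malicious attacks use hidden units with a common direction~\cite{Fowl22} or units that rarely fire~\cite{Boe23}. Admissibility excludes these two devices, and Theorem~\ref{thm:relu}(i) covers all admissible weights. Iurada et al.~\cite{IBTM25} identify $p\approx md$ as the reconstruction scale for trained random-feature models. A trained model is not a sum of independent terms, so our results do not apply to it.

\paragraph{Privacy of aggregates}
Elkordy et al.~\cite{Elk23} bound the mutual information between one update and the aggregate. Theorem~\ref{thm:poly}(iii) shows that information-theoretic arguments cannot give our bound. Classical reconstruction attacks~\cite{DN03} assume that the attacker can address individual rows of the database. Tracing attacks~\cite{DSSUV15} test membership from about $m$ statistics, but assume that the whole target record is known.

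\paragraph{Low-degree lower bounds}
The low-degree mean squared error was introduced in~\cite{SW22}. The closest result to ours is Wein's~\cite{Wein23}: an order-$q$ tensor with $m$ hypercube components, one of them enlarged, is hard to decompose when $m\gg d^{q/2}$. That paper suggests side information as another way to single out a component. Its proof also assigns different tensor entries to different components, as our certificate does. Theorem~\ref{thm:general} replaces $d^{q/2}$ by $\sqrt p$, which is far smaller for a model with $p\ll d^q$ parameters, and it applies to nonpolynomial statistics.

Dual certificates in the space of latent variables are due to Sohn and Wein~\cite{SoW25}. We use the form given by Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW26} for comparing two planted laws. Dividing generating functions, as we do below, corresponds to the moment recursions of~\cite{SW22,RSWY23}. The tree formula for the inverse of a power series is classical~\cite{BCW82}.

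\subsection{Organization}
Section~\ref{sec:framework} proves Theorem~\ref{thm:general}. Sections~\ref{sec:poly} and~\ref{sec:relu} treat polynomial models and ReLU networks, each with the lower bound first. Appendix~\ref{app} proves two technical lemmas.

\section{Low-Degree Framework for Sums of Independent Records}\label{sec:framework}

\subsection{Low-Degree Criteria}\label{sec:criteria}
For estimation we use~\eqref{eq:mmse}. For testing we use
\[
\Adv_{\le D}(\PP,\mathbb Q)=\sup_{\deg f\le D}\frac{\E_{\PP}f}{(\E_{\mathbb Q}f^2)^{1/2}} .
\]
If $\Adv^2_{\le D}\le1+\delta$, then the two means of any polynomial of degree at most $D$ differ by at most $\sqrt\delta$ times its standard deviation under $\mathbb Q$.

\subsection{Notation}
We write $\|\cdot\|_t$ for $L^t$ norms, taken under $\pi$ or its powers unless stated otherwise. An unmarked norm is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm of a tensor. We use the standard bound
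\begin{equation}\label{eq:bonami}
\|P\|_t\le t^{q/2}\|P\|_2\qquad(t\ge2)
\end{equation}
for polynomials $P$ of degree $q$ in Gaussian or uniform $\pm1$ variables~\cite{OD14}.

Choose an orthonormal basis $1,\phi_1,\dots,\phi_r$ of $\cV$, so that $r\le p$, and let $\Phi=(\phi_1,\dots,\phi_r)$. Under every law we consider, $T$ is almost surely an affine function of $\sum_a\Phi(z_a)$. In this section we may therefore assume that $\Psi=\Phi$ and $p=r\ge1$. Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $\cV$. It acts entrywise on tensors and coefficientwise on power series.

\subsection{A Certificate from the Inverse Mean Map}

\paragraph{Setup}
All series below are formal power series in $c=(c_1,\dots,c_p)$, so convergence is never needed. Define $F=F(z;c)$, with no constant term, by
\begin{equation}\label{eq:fixed}
F=\ip{c,\Phi}-\Pi\big(e^F-1-F\big).
\end{equation}
The degree-$k$ part of the right side involves only parts of $F$ of lower degree. Hence~\eqref{eq:fixed} has a unique solution, and its coefficients lie in $\cV$. The coefficients of $e^F$ are polynomials in elements of $\cV$, so they have all moments. Equation~\eqref{eq:fixed} says that $\Pi e^F=1+\ip{c,\Phi}$, that is,
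\begin{equation}\label{eq:mean}
\E_\pi e^F=1,\qquad\E_\pi[\Phi e^F]=c .
\end{equation}
We can also write $F=\theta_0(c)+\ip{\theta(c),\Phi}$, where $\theta(c)$ equals $c$ plus terms of degree at least two.

Let $\nu,\bar\nu\le2^b\pi$ be probability measures, and let $\omega=g\bar\nu$ be a signed measure with $g\in L^2(\bar\nu)$. Write $\E_\omega$ for integration against $\omega\otimes\pi^{\otimes(m-1)}$, and put $\hat\omega(c)=\int e^{F(z;c)}\omega(dz)$. Define $\E_\nu$ and $\hat\nu$ in the same way. The series $\hat\nu$ has constant term $1$, so it is invertible.

\begin{proposition}\label{prop:cert}
Let $D\le m-1$, and let $G_k\in(\R^p)^{\otimes k}$ be any tensors with $\hat\omega/\hat\nu=\sum_{k\ge0}\ip{G_k,c^{\otimes k}}$. There is a function $u(z_2,\dots,z_m)$ such that
\begin{equation}\label{eq:cert}
\E_\omega f(T)=\E_\nu[u\,f(T)]\qquad\text{whenever }\deg f\le D,
\end{equation}
and
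\[
\E u=G_0,\qquad \E u^2=\sum_{k=0}^D\binom{m-1}{k}^{-1}\|G_k\|_F^2 .
\]
\end{proposition}

\begin{proof}
Set
\[
u=\sum_{k=0}^D\binom{m-1}{k}^{-1}\sum_{2\le a_1<\dots<a_k\le m}\ip{G_k,\Phi(z_{a_1})\otimes\dots\otimes\Phi(z_{a_k})}.
\]
The vectors $\Phi(z_a)$, $a\ge2$, are independent and centered, with identity covariance. So terms with different index sets are orthogonal, and each inner product has second moment $\|G_k\|_F^2$. This gives the two moments of $u$.

By~\eqref{eq:mean} and independence, $\E[u\prod_{a\ge2}e^{F(z_a)}]=\sum_{k\le D}\ip{G_k,c^{\otimes k}}$. Multiply by $\hat\nu$. Modulo terms of degree greater than $D$, we obtain
\[
\E_\nu\Big[u\prod_{a=1}^me^{F(z_a)}\Big]\equiv\hat\omega=\E_\omega\prod_{a=1}^me^{F(z_a)} .
\]
The product equals $e^{m\theta_0(c)}e^{\ip{\theta(c),T}}$. Divide by $e^{m\theta_0(c)}$ and substitute the inverse series $c=c(\theta)$. Both operations preserve the congruence, so $\E_\nu[ue^{\ip{\theta,T}}]\equiv\E_\omega e^{\ip{\theta,T}}$. Comparing coefficients gives~\eqref{eq:cert} for every monomial of degree at most $D$.
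\end{proof}

\subsection{Bounding the Certificate}

In this subsection a \emph{tree} is a rooted ordered tree in which every internal vertex has at least two children, and $|\tau|$ is its number of leaves. We attach to $\tau$ a function $F_\tau$ with values in $(\R^p)^{\otimes|\tau|}$. For a single leaf, $F_\tau=\Phi$. If the root has subtrees $\tau_1,\dots,\tau_j$, then
\[
F_\tau=-\frac1{j!}\,\Pi\big(F_{\tau_1}\otimes\dots\otimes F_{\tau_j}\big).
\]
The series $\sum_\tau\ip{F_\tau,c^{\otimes|\tau|}}$ satisfies~\eqref{eq:fixed}, so it equals $F$. We control each tree through the kernel
\[
K_\tau(z,z')=\ip{F_\tau(z),F_\tau(z')}\in\cV\otimes\cV .
\]

\begin{lemma}\label{lem:tensorize}
Every $Q\in\cV\otimes\cV$ satisfies $\|Q\|_t\le\kappa^{1-2/t}t^{2\gamma}\|Q\|_2$ for $t\ge2$.
\end{lemma}

\begin{proof}
Let $B=\kappa^{1/2-1/t}t^\gamma$. Apply Definition~\ref{def:hyper} in $z$, then Minkowski's integral inequality, then Definition~\ref{def:hyper} in $z'$:
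\[
\|Q\|_t\le B\big\|\|Q\|_{L^2(dz)}\big\|_{L^t(dz')}\le B\big\|\|Q\|_{L^t(dz')}\big\|_{L^2(dz)}\le B^2\|Q\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tree}
If $|\tau|=k$, then $\|K_\tau\|_2\le p^{k/2}\big(\kappa(18k)^{2\gamma}\big)^{k-1}$.
\end{lemma}

\begin{proof}
For a leaf, $\|K_\tau\|_2^2=\sum_{i,i'}(\E\phi_i\phi_{i'})^2=p$. Suppose the root has subtrees $\tau_1,\dots,\tau_j$. Inner products of tensor products factor, so
\[
K_\tau=(j!)^{-2}\,(\Pi\otimes\Pi)\prod_{i=1}^jK_{\tau_i},
\qquad\text{and hence}\qquad
\|K_\tau\|_2^2=(j!)^{-2}\,\E\Big[K_\tau\prod_{i=1}^jK_{\tau_i}\Big].
\]
Apply H\"older's inequality to these $j+1$ factors, and then Lemma~\ref{lem:tensorize} with $t=j+1$. This gives
\[
\|K_\tau\|_2\le\kappa^{j-1}(j+1)^{2\gamma(j+1)}\prod_{i=1}^j\|K_{\tau_i}\|_2 .
\]
For $2\le j\le k$ we have $(j+1)^2\le9^{j-1}$, and so $(j+1)^{j+1}\le(18k)^{j-1}$. Now iterate over the internal vertices. The numbers $j-1$ sum to $k-1$.
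\end{proof}

\begin{proposition}\label{prop:norm}
Suppose that $\omega=g\bar\nu$ has total mass zero, and that
\[
\delta_*:=2^{12}\,\frac{\kappa\sqrt p}{m}\,D\,\big(18(D+b)\big)^{2\gamma}\le\frac12 .
\]
Then~\eqref{eq:cert} holds for some $u$ with $\E u=0$ and $\E u^2\le2\delta_*\|g\|^2_{L^2(\bar\nu)}$.
\end{proposition}

\begin{proof}
By scaling, assume $\|g\|_{L^2(\bar\nu)}=1$. Put $\Lambda=2\kappa\sqrt p\,(18(D+b))^{2\gamma}$. Consider an ordered forest $(\tau_1,\dots,\tau_j)$ with $k$ leaves in total, where $1\le k\le D$. By Cauchy--Schwarz and H\"older,
\[
\Big\|\int F_{\tau_1}\otimes\dots\otimes F_{\tau_j}\,d\omega\Big\|_F^2
=\iint g(z)g(z')\prod_iK_{\tau_i}(z,z')\,d\bar\nu\,d\bar\nu
\le\prod_i\|K_{\tau_i}\|_{L^{2j}(\bar\nu\otimes\bar\nu)} .
\]
Let $t=2(D+b)\ge2j$. Since $\bar\nu\le2^b\pi$, Lemma~\ref{lem:tensorize} gives
\[
\|K_{\tau_i}\|_{L^{2j}(\bar\nu\otimes\bar\nu)}\le2^{2b/t}\|K_{\tau_i}\|_t\le2\kappa t^{2\gamma}\|K_{\tau_i}\|_2 .
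\]
By Lemma~\ref{lem:tree}, the product over $i$ is at most $\Lambda^k$.

The degree-$k$ part of $\hat\omega$ is represented by the tensor $\hat\omega_k$ that sums these integrals over forests, with weights $1/j!$. A forest with $k$ leaves has at most $2k-1$ vertices, and there are at most $4^v$ ordered forests with $v$ vertices. So the sum has at most $16^k$ terms, and
\[
\|\hat\omega_k\|_F\le16^k\Lambda^{k/2}.
\]
Taking $g=1$ and $\bar\nu=\nu$ gives the same bound for $\hat\nu_k$.

Since $\hat\omega_0=0$ and $\hat\nu_0=1$, we may take $G_0=0$ and
\[
G_k=\sum_{l\ge0}\ \sum_{\substack{k_0+\dots+k_l=k\\k_0,\dots,k_l\ge1}}(-1)^l\,\hat\omega_{k_0}\otimes\hat\nu_{k_1}\otimes\dots\otimes\hat\nu_{k_l}.
\]
There are $2^{k-1}$ terms, so $\|G_k\|_F\le32^k\Lambda^{k/2}$. The hypothesis forces $D\le m-1$, and $\binom{m-1}{k}\ge(m/2D)^k$ for $k\le D$. Proposition~\ref{prop:cert} now gives
\[
\E u^2\le\sum_{k=1}^D\Big(\frac{2^{11}D\Lambda}{m}\Big)^k=\sum_{k=1}^D\delta_*^k\le2\delta_*.\qedhere
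\]
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $b'=b+2\log_2m$, and compute $\delta_*$ with $b'$ in place of $b$. Choose $C_\gamma$ so that $\delta\ge8\delta_*+1/m$. Part (i) is trivial when $\delta>1$, so assume $\delta\le1$.

(i) Call a hint value $h$ common if $\Pr(H=h)\ge2^{-b'}$. For such $h$, the conditional law $\nu$ of $z_1$ satisfies $\nu\le2^{b'}\pi$. Fix a coordinate $g_i$ of the attribute, and apply Proposition~\ref{prop:norm} to $\omega=(g_i-\E_\nu g_i)\nu$. For $\deg f\le D$, Cauchy--Schwarz gives
\[
\big(\E_\nu[(g_i-\E_\nu g_i)f(T)]\big)^2\le2\delta_*\Var_\nu(g_i)\,\E_\nu f(T)^2 .
\]
So the projection of $g_i-\E_\nu g_i$ onto these polynomials has squared norm at most $2\delta_*\Var_\nu(g_i)$. Summing over $i$ and averaging over common $h$, observing $T$ reduces the error by at most $2\delta_*\E\|g\|^2$. The other hint values have total probability at most $m^{-2}$. By Cauchy--Schwarz they contribute at most $(\E\|g\|^4)^{1/2}/m$ to $\MMSE_{\le0}(g)$.

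(ii) Take $\omega=\nu'-\nu$ and $\bar\nu=(\nu+\nu')/2$, so that $|g|\le2$. Then $\E_{\nu'}f(T)=\E_\nu[(1+u)f(T)]$ for $\deg f\le D$. Hence $\Adv_{\le D}^2\le\E(1+u)^2\le1+8\delta_*$.
\end{proof}

\section{Polynomial Models}\label{sec:poly}

From here on, $C$, $c$ and implicit constants are positive and depend only on the fixed parameters $A,q,K,\eta$.

\subsection{Lower Bound}

The factor in~\eqref{eq:grad} that comes from the loss is not a polynomial, and it depends on the weights. Label noise prevents it from localizing the gradient.

\begin{lemma}\label{lem:labels}
Suppose that every linear combination $v(x)$ of the coordinates of $\nabla_\vartheta\net_\vartheta(x)$ satisfies $\|v\|_t\le Bt^{\gamma_0}\|v\|_2$ for $t\ge2$. Then~\eqref{eq:grad} is $(1,\gamma)$-hypercontractive for some $\gamma=\gamma(B,\gamma_0,\eta)$, and reconstruction fails under~\eqref{eq:hard} with $C_0=4\gamma+2$.
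\end{lemma}

\begin{proof}
An element of $\cV$ has the form $f=c_0+rv$, where $r=\mathrm{sigmoid}(\net_\vartheta(x))-y$. We have $|r|\le1$ and $\Var(r\mid x)\ge\eta/2$. Therefore
\[
\|f\|_2^2\ge\E\Var(f\mid x)\ge\tfrac\eta2\|v\|_2^2,\qquad|c_0|\le\|f\|_2+\|v\|_2 .
\]
It follows that $\|f\|_t\le|c_0|+\|v\|_t\le\big(1+(1+Bt^{\gamma_0})\sqrt{2/\eta}\big)\|f\|_2$. As $t\ge2$, this is at most $t^\gamma\|f\|_2$ for a suitable $\gamma$.

Under~\eqref{eq:hard} we have $\delta=o(1)$, and $(\E\|x\|^4)^{1/2}\le d+1$. By Theorem~\ref{thm:general}(i), it remains to show that $\MMSE_{\le0}(x)=(1-o(1))d$. Let $\bar x_h=\E[x\mid H=h]$. Jensen's inequality and the subgaussian bound on $x$ give
\[
e^{\|\bar x_h\|^2}\le\E\big[e^{\ip{\bar x_h,x}}\mid H=h\big]\le\frac{e^{\|\bar x_h\|^2/2}}{\Pr(H=h)}.
\]
Taking logarithms and averaging, $\E\|\bar x_H\|^2\le2b\log2$. Thus $\MMSE_{\le0}(x)\ge d-2b$.
\end{proof}

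\begin{proof}[Proof of Theorem~\ref{thm:poly}\textnormal{(i)}]
Each coordinate of $\nabla_\vartheta\net_\vartheta$ is a polynomial of degree at most $q$ in $x$. Apply~\eqref{eq:bonami} and Lemma~\ref{lem:labels}.
\end{proof}

\subsection{Upper Bound}\label{sec:upper}

The attack is a polynomial version of simultaneous diagonalization~\cite{LRA93}, applied to flattened moment tensors as in~\cite{BCMV14}. We first set up objects that are also used for ReLU networks.

\paragraph{Embedding and hint}
Put
\[
t=\lceil\log^4m\rceil,\qquad\ell=A+1,\qquad d_0=\lceil(mt^{2\ell+3})^{1/\ell}\rceil,\qquad N=d_0^\ell .
\]
Then $d_0=o(d)$ and $N\le m\log^{O(1)}m$. Fix $2\ell$ disjoint blocks of $d_0$ coordinates, and let $x^{(1)},\dots,x^{(2\ell)}$ be the corresponding parts of $x$. Define vectors in $\R^N$ by
\[
v(x)=N^{-1/2}x^{(1)}\otimes\dots\otimes x^{(\ell)},\qquad
v'(x)=N^{-1/2}x^{(\ell+1)}\otimes\dots\otimes x^{(2\ell)} .
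\]
Let $X,V,V'$ be the matrices with columns $x_a,v(x_a),v'(x_a)$. Put $s_a=2y_a-1$ and $S=\diag(s)$. The hint consists of $s_1$ and the signs $\varepsilon_i$ of $x_{1i}$ for $i\le t$. Each record has a score $\zeta_a=t^{-1}\sum_{i\le t}\varepsilon_ix_{ai}$.

\begin{lemma}\label{lem:good}
With probability at least $1-e^{-ct}$, the following event $\cE$ holds:
\begin{gather*}
\|V^\top V-I\|\le C/t,\qquad\|V'^\top V'-I\|\le C/t,\qquad\max_{a,i}|x_{ai}|\le\sqrt t,\\
\zeta_1\in[3/4,5/4],\qquad\max_{a\ge2}|\zeta_a|\le1/8 .
\end{gather*}
\end{lemma}

\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\paragraph{A polynomial filter}
There is an odd polynomial $P$ of degree $O(\log m)$, with coefficients at most $m^{O(1)}$, such that
\begin{equation}\label{eq:filter}
|P|\le m^{-10}\text{ on }[-\tfrac14,\tfrac14],\qquad|P-1|\le m^{-10}\text{ on }[\tfrac12,2].
\end{equation}
Indeed, let $P_0(\xi)=\Pr\big(\mathrm{Bin}(k,(\xi+2)/4)\ge19k/32\big)$ with $k=\lceil C\log m\rceil$, and take $P(\xi)=P_0(\xi)-P_0(-\xi)$. Hoeffding's inequality gives~\eqref{eq:filter}. The absolute values of the coefficients of $P_0$ sum to at most $(3/2)^k$.

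\paragraph{Rare events}
Both of our polynomial estimators have degree $O(\log^2m)$ and satisfy, deterministically,
\[
\|\hat x\|\le\big(m(2+\max_{a,i}|x_{ai}|)\big)^{O(\log^2m)}.
\]
Hence $\E\|\hat x-x_1\|^4\le e^{O(\log^3m)}$. By Cauchy--Schwarz, an event of probability $e^{-ct}$ contributes $o(1)$ to the mean squared error, and we may ignore it.

\begin{proof}[Proof of Theorem~\ref{thm:poly}\textnormal{(ii)}]
Let $\psi(x)$ list the entries of $vv^\top$, of $x_ivv^\top$ for $i\le t$, of $xv^\top$, and of $v$, where $v=v(x)$. Take $\net_\vartheta=\ip{\vartheta,\psi}$ at $\vartheta=0$. This model has degree $2\ell+1=2A+3$, and
\[
p=(t+1)N^2+(d+1)N\le m^2\log^{O(1)}m .
\]
Its batch gradient is $T=-\frac12\sum_as_a\psi(x_a)$. Given the hint, the following are linear functions of $T$:
\[
M_0=VSV^\top,\qquad M_\zeta=VS\diag(\zeta)V^\top,\qquad R=XSV^\top,\qquad Vs .
\]

On $\cE$ the matrix $V$ has full column rank. Writing $^+$ for the pseudoinverse, $M_0^+=(V^+)^\top SV^+$. Hence $M_\zeta M_0^+=V\diag(\zeta)V^+$ and $RM_0^+=XV^+$, and so
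\begin{equation}\label{eq:attack}
s_1\,RM_0^+\,P(M_\zeta M_0^+)\,Vs=s_1\sum_as_aP(\zeta_a)\,x_a .
\end{equation}
By~\eqref{eq:filter}, this is within $m^{-9}\sqrt{dt}=o(1)$ of $x_1$.

To obtain a polynomial $\hat x$, replace $M_0^+$ in~\eqref{eq:attack} by
\[
J=M_0\sum_{0\le i\le\log m}(I-M_0^2)^i .
\]
The total degree is then $O(\log^2m)$. On $\cE$ the nonzero eigenvalues of $M_0$ have modulus $1+O(1/t)$, so $\|J-M_0^+\|=m^{-\omega(1)}$. Also $\|M_0^+\|,\|M_\zeta\|\le2$ and $\|R\|,\|Vs\|\le m^{O(1)}$. A matrix polynomial of degree $O(\log m)$ with coefficients at most $m^{O(1)}$ is $m^{O(1)}$-Lipschitz on a ball of constant radius. So the replacement changes the output by $o(1)$.
\end{proof}

\subsection{Unrestricted Attacks}

\begin{proof}[Proof of Theorem~\ref{thm:poly}\textnormal{(iii)}]
Let $\psi$ and $T$ be as in the previous proof, and let $C_1$ be a large constant. Let $\mathcal N$ be the set of values of $T$ over all labelings and all batches whose input coordinates are multiples of $m^{-C_1}$ in $[-\sqrt t,\sqrt t]$. Then $\log|\mathcal N|=O(md\log m)$. On $\cE$, the true $T$ is within $m^{C-C_1}$ of $\mathcal N$, where $C$ does not depend on $C_1$.

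By the Johnson--Lindenstrauss lemma, some matrix $\Gamma$ with $O(md\log m)$ rows and $\|\Gamma\|\le m^{C}$ preserves all distances in $\mathcal N$ up to a factor $2$. Use the model $\ip{\vartheta,\Gamma\psi}$ at $\vartheta=0$. Its batch gradient is $\Gamma T$. Choose $T'\in\mathcal N$ minimizing $\|\Gamma T'-\Gamma T\|$. On $\cE$ we have $\|T'-T\|\le5m^{2C-C_1}$.

Run the previous attack on $T'$ and clip each coordinate to $[-\sqrt t,\sqrt t]$. The Lipschitz bound above applies to both $J$ and $P$. So for large $C_1$ the error on $\cE$ is $o(1)$. By clipping, the complement of $\cE$ also contributes $o(1)$.
\end{proof}

\section{Two-Layer ReLU Networks}\label{sec:relu}

\subsection{Lower Bound}

Rescaling a pair $(w_j,\beta_j)$ by a positive number does not change where the unit is active. We may therefore describe the units by unit vectors $w_j$ and biases $|\beta_j|\le K$. Put $\xi_j=\ip{w_j,x}$ and $\mu=\min\{1/2,n^{-1/K}\}$. Let $L$ be the least even integer with $L\ge\max\{2K,16\}$, so that
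\begin{equation}\label{eq:L}
n\mu^{L/2}\le1 .
\end{equation}
Every linear combination of the coordinates of $\nabla_\vartheta\net_\vartheta$ has the form
\begin{equation}\label{eq:span}
f=\sum_{j=1}^ng_j,\qquad g_j=\one\{\xi_j+\beta_j>0\}\big(c_j+c_j'\xi_j+c_j''\ip{e_j,x}\big),
\end{equation}
where $e_j$ is a unit vector orthogonal to $w_j$. The difficulty is that the $e_j$ are otherwise arbitrary, and may coincide with other weight vectors.

A function on $\R$ has \emph{Hermite rank at least $L$} if it is orthogonal, under the Gaussian measure, to all polynomials of degree less than $L$.

\begin{lemma}\label{lem:ridge}
Let $\varphi_1,\dots,\varphi_n$ have Hermite rank at least $L$ and satisfy $|\varphi_j(\xi)|\le C(1+|\xi|)^L$. Suppose that either $\lambda_j=1$ for all $j$, or $\lambda_j=\ip{e_j,x}$ for all $j$. Then for all real $c_1,\dots,c_n$ and $t\ge2$,
\[
\Big\|\sum_jc_j\varphi_j(\xi_j)\lambda_j\Big\|_t\le C't^{2L}\Big(\sum_jc_j^2\Big)^{1/2}.
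\]
\end{lemma}

\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}\textnormal{(i)}]
By Lemma~\ref{lem:labels}, it suffices to show that $\|f\|_t\le Ct^{2L}\|f\|_2$ for $f$ as in~\eqref{eq:span}. Put $\Sigma^2=\sum_j(c_j^2+c_j'^2+c_j''^2)$.

\emph{Step 1: $\|f\|_2\ge c\Sigma$.} Identify the $k$th Wiener chaos isometrically with the symmetric $k$-tensors. The $k$th component of $g_j$ lies in the span of the orthonormal pair
\[
w_j^{\otimes k},\qquad k^{-1/2}\sum_{l=1}^kw_j^{\otimes(l-1)}\otimes e_j\otimes w_j^{\otimes(k-l)} .
\]
For $i\ne j$ and $k\ge2$, a member of the $i$th pair and a member of the $j$th pair have inner product at most $k\mu^{k-2}$ in absolute value. For $k>L$, the correlation between the $k$th components of $g_i$ and $g_j$ is therefore at most
\[
2k\mu^{k-2}\le2(L+1)\mu^{L-1}\le\frac{2(L+1)2^{1-L/2}}{n}\le\frac1{2n}.
\]
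Hence $\|f\|_2^2\ge\frac12\sum_j\|g_j^{>L}\|_2^2$, where $g_j^{>L}$ is the part of $g_j$ of Hermite degree greater than $L$.

The norm $\|g_j^{>L}\|_2$ is a continuous function of $(\beta_j,c_j,c_j',c_j'')$ alone. It is positive unless $c_j=c_j'=c_j''=0$, because a nonzero function that vanishes on a half-space is not a polynomial. Homogeneity and compactness give $\|g_j^{>L}\|_2^2\ge c(c_j^2+c_j'^2+c_j''^2)$.

\emph{Step 2: higher moments.} Split each of the functions $\one\{\xi+\beta_j>0\}$ and $\xi\one\{\xi+\beta_j>0\}$ into its Hermite terms of degree less than $L$ and a remainder. This gives $f=f_0+f_1$, where $f_0$ is a polynomial of degree at most $L$ and $f_1$ consists of three sums covered by Lemma~\ref{lem:ridge}. By Step~1, $\|f_1\|_t\le Ct^{2L}\Sigma\le Ct^{2L}\|f\|_2$. Taking $t=2$ shows that $\|f_0\|_2\le C\|f\|_2$. Then~\eqref{eq:bonami} gives $\|f_0\|_t\le Ct^{L/2}\|f\|_2$.
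\end{proof}

\subsection{Upper Bound}

We use two standard matrix inequalities. Let $Z_j$ be independent random $k\times k$ matrices, and let $t\ge2+\log k$. If they are positive semidefinite, then~\cite[Theorem~A.1]{CGT12}
\begin{equation}\label{eq:M1}
\Big\|\,\big\|\textstyle\sum_jZ_j\big\|\,\Big\|_t\le C\Big(\big\|\textstyle\sum_j\E Z_j\big\|+t\,\big\|\max_j\|Z_j\|\big\|_t\Big).
\end{equation}
In general, symmetrization and the noncommutative Khintchine inequality~\cite{LPP91} give
\begin{equation}\label{eq:M2}
\Big\|\,\big\|\textstyle\sum_j(Z_j-\E Z_j)\big\|\,\Big\|_t\le C\sqrt t\,\Big\|\Big(\big\|\textstyle\sum_jZ_jZ_j^\top\big\|+\big\|\sum_jZ_j^\top Z_j\big\|\Big)^{1/2}\Big\|_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relu}\textnormal{(ii)}]
We keep the notation of Section~\ref{sec:upper}, and put $d_1=2\ell d_0$.

\emph{Step 1: the network.} For a standard Gaussian $\xi$ and the monic Hermite polynomials $\He_k$, let
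\[
\chi(\beta)=\E[\one\{\xi+\beta>0\}\He_{2\ell}(\xi)]=(2\pi)^{-1/2}e^{-\beta^2/2}\,\He_{2\ell-1}(-\beta).
\]
Fix $\beta_*\in(0,1)$ with $\chi(\beta_*)\ne0$. Take width $n=mNt^4$. Let the $w_j$ be independent standard Gaussian vectors on the $d_1$ block coordinates, and zero elsewhere. Set $\beta_j=\beta_*\sqrt{d_1}$ and $\alpha_j=\alpha=m^{-C_1}$, for a large constant $C_1$.

With probability $1-o(1)$, all normalized biases are at most $2$ and all normalized inner products are at most $d_1^{-1/3}$ in absolute value. Since $n\le m^3\le d_1^{3\ell}$, the weights are then $9\ell$-admissible.

\emph{Step 2: moment matrices from the gradient.} For $i\le d$, define
\[
Y_{ji}=\sum_as_ax_{ai}\one\{\ip{w_j,x_a}+\beta_j>0\},\qquad
\widehat M_i=\frac{(2\ell)^\ell}{n\chi(\beta_*)}\sum_{j=1}^nY_{ji}\,N\,v(w_j)v'(w_j)^\top .
\]
Suppose all coordinates of the inputs and of the $w_j$ are at most $\sqrt t$ in absolute value, which holds with probability at least $1-e^{-ct}$. Then $|\net_\vartheta(x_a)|\le\alpha m^C$. So $-2/\alpha$ times the coordinate of $T$ indexed by $w_{ji}$ equals $Y_{ji}+O(\alpha m^{C'})$. For large $C_1$, using this value in place of $Y_{ji}$ changes $\widehat M_i$ by at most $1/t$. This is absorbed in the errors below.

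Condition on the records. For a unit vector $e$, a standard Gaussian vector $w$ and a set $I$ of coordinates,
\[
\E\Big[\prod_{l\in I}w_l\ \Big|\ \ip{w,e}\Big]=\He_{|I|}(\ip{w,e})\prod_{l\in I}e_l .
\]
Let $\rho_a\sqrt{d_1}$ be the norm of $x_a$ on the block coordinates. The identity gives
\[
\E_w\widehat M_i=V\diag\big(s_ax_{ai}\sigma_a\big)V'^\top,\qquad
\sigma_a=\rho_a^{-2\ell}\,\frac{\chi(\beta_*/\rho_a)}{\chi(\beta_*)} .
\]
Since $d_1\ge t^3$, all $\sigma_a$ equal $1+O(1/t)$ with probability at least $1-e^{-ct}$.

Apply~\eqref{eq:M2} conditionally to $Z_j=Y_{ji}Nv(w_j)v'(w_j)^\top$, and then integrate over the records. We have
\[
\Big\|\sum_jZ_jZ_j^\top\Big\|\le\max_jY_{ji}^2\cdot\max_jN\|v'(w_j)\|^2\cdot\Big\|\sum_jNv(w_j)v(w_j)^\top\Big\| .
\]
The three factors have $L^{3t}$ norms $O(tm)$, $O(N)$ and $O(n)$. The first bound holds because, given the weights, $Y_{ji}$ is a sum of $m$ independent centered subgaussian terms. The second follows from~\eqref{eq:bonami} and $\Var\|v'(w_j)\|^2=O(1/d_0)$. The third follows from~\eqref{eq:M1}. The sum $\sum_jZ_j^\top Z_j$ is bounded in the same way. Hence
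\[
\big\|\,\|\widehat M_i-\E_w\widehat M_i\|\,\big\|_t\le Ct\sqrt{mN/n}=C/t .
\]
By Markov's inequality, all $d$ deviations are $O(1/t)$ with probability at least $1-e^{-ct}$.

By Markov's inequality again, we can fix admissible weights for which $\cE$ and all the events of this step hold with probability at least $1-e^{-c't}$ over the records.

\emph{Step 3: the estimator.} Let $\widehat M_\zeta=t^{-1}\sum_{i\le t}\varepsilon_i\widehat M_i$. Let $U,U'$ be the polar factors of $V,V'$. They have orthonormal columns $U_a,U_a'$ and are within $O(1/t)$ of $V,V'$. On the events above, in operator norm,
\[
\widehat M_\zeta=U\diag(s_a\zeta_a)U'^\top+O(t^{-1}),\qquad
\widehat M_i=U\diag(s_ax_{ai})U'^\top+O(t^{-1/2}).
\]
Write $P(\xi)=\xi P_1(\xi^2)$ and put $E=\widehat M_\zeta P_1(\widehat M_\zeta^\top\widehat M_\zeta)$. This applies $P$ to the singular values of $\widehat M_\zeta$. The largest one lies in $[1/2,2]$ and the others are at most $1/4$. By~\eqref{eq:filter} and Wedin's perturbation bound for singular vectors, $E=s_1U_1U_1'^\top+O(1/t)$ in nuclear norm. Since $\|\widehat M_i\|=O(\sqrt t)$,
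\[
\hat x_i:=\operatorname{tr}(E^\top\widehat M_i)=x_{1i}+O(t^{-1/2})\qquad\text{for all }i\le d .
\]
This estimator has degree $O(\log m)$ in $T$, and its mean squared error is $O(d/t)=o(d)$.
\end{proof}

\appendix
\section{Proof of Technical Lemmas}\label{app}

\subsection{Lower Bounds}\label{app:lower}

We need a moment bound for weakly correlated Gaussians. Bounds of this type go back to Taqqu~\cite{Taq77}. The version below allows a different correlation level for each variable.

\begin{lemma}\label{lem:weak}
Let $k\ge2$, and let $(X_i)$ be at most $k$ jointly Gaussian standard variables. Suppose that $|\E X_iX_{i'}|\le\varrho_i/k^2$ for all $i'\ne i$, where $0<\varrho_i\le1$. If $f_i\in L^2$ has Hermite rank at least $r_i\ge0$, then
\[
\Big|\E\prod_if_i(X_i)\Big|\le\prod_i\varrho_i^{r_i/2}\|f_i\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_i=\varrho_i/k$. The covariance matrix minus $\diag(1-\epsilon_i)$ is diagonally dominant, hence positive semidefinite. So we can write $X_i=\sqrt{1-\epsilon_i}\,X_i'+\sqrt{\epsilon_i}\,X_i''$, where the $X_i'$ are independent standard Gaussians, independent of $X''$, and each $X_i''$ is standard Gaussian.

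Let $\mathsf U_\rho$ be the operator that multiplies the $r$th Hermite coefficient by $\rho^r$. Integrating out $X'$ turns $f_i(X_i)$ into $(\mathsf U_{\sqrt{\epsilon_i}}f_i)(X_i'')$. Now use H\"older's inequality, followed by Nelson's inequality $\|\mathsf U_{1/\sqrt k}f\|_k\le\|f\|_2$ (see~\cite{OD14}):
\[
\Big|\E\prod_if_i(X_i)\Big|\le\prod_i\|\mathsf U_{\sqrt{\epsilon_i}}f_i\|_k\le\prod_i\|\mathsf U_{\sqrt{\varrho_i}}f_i\|_2\le\prod_i\varrho_i^{r_i/2}\|f_i\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We may assume that $\sum_jc_j^2=1$ and that $t$ is an even integer. If $4t^2>\mu^{-1/2}$, then~\eqref{eq:L} gives $\sqrt n\le(2t)^L$. The triangle inequality bounds the norm by $C\sqrt n\,t^{(L+1)/2}$, which suffices. So assume $4t^2\le\mu^{-1/2}$. We treat the case $\lambda_j=\ip{e_j,x}$. For $\lambda_j=1$, omit the variables $\tilde\lambda_i$ below and set $e_j=0$.

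\emph{Step 1: one term of the $t$th moment.} Fix indices $j_1,\dots,j_t$. Let $\xi_1',\dots,\xi_t'$ be new independent standard Gaussians, and put
\[
\tilde\lambda_i=\frac{\lambda_{j_i}+\sqrt{16t^4-1}\;\xi_i'}{4t^2}.
\]
Each $\tilde\lambda_i$ is standard Gaussian, and $(4t^2)^t\,\E[\prod_i\tilde\lambda_i\mid x]=\prod_i\lambda_{j_i}$.

Apply Lemma~\ref{lem:weak} with $k=2t$ to the $\tilde\lambda_i$ and the distinct variables among the $\xi_{j_i}$. For $\tilde\lambda_i$ we may take $\varrho=1$. For $\xi_j$ we may take $\varrho=\max\{\sqrt\mu,\max_i|\ip{e_{j_i},w_j}|\}$. If $j$ occurs $r$ times, the function of $\xi_j$ is $\varphi_j^r$, and $\|\varphi_j^r\|_2\le(Ct^{L/2})^r$. When $r=1$ it has Hermite rank at least $L$.

Define $W(j',j)=\mu^{L/4}+|\ip{e_{j'},w_j}|^{L/2}$. Since $e_j\perp w_j$, we obtain
\begin{equation}\label{eq:term}
\Big|\E\prod_{i=1}^t\varphi_{j_i}(\xi_{j_i})\lambda_{j_i}\Big|\le(Ct^{L/2+2})^t\prod_{j\text{ occurring once}}\ \sum_{j'\ne j}W(j',j),
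\end{equation}
where $j'$ runs over the other indices that occur.

The Gram matrix of the tensors $w_j^{\otimes L/2}$ has norm at most $1+n\mu^{L/2}\le2$. Hence $\sum_j\ip{e_{j'},w_j}^L\le2$, and by~\eqref{eq:L},
\begin{equation}\label{eq:rows}
\sum_{j=1}^nW(j',j)^2\le6\qquad\text{for every }j' .
\end{equation}

\emph{Step 2: summing over indices.} Group the tuples $(j_1,\dots,j_t)$ by the partition of $\{1,\dots,t\}$ into blocks of equal indices. Expanding the product in~\eqref{eq:term} amounts to drawing an arrow from each singleton block $B$ to another block $B^+$. There are at most $t^{2t}$ choices of partition and arrows. For each choice we claim that
\[
\sum_{(j_B)}\ \prod_B|c_{j_B}|^{|B|}\prod_{|B|=1}W(j_{B^+},j_B)\le6^{t/2},
\]
even without requiring the $j_B$ to be distinct.

If a singleton has no incoming arrow, sum over its index and delete it. By Cauchy--Schwarz and~\eqref{eq:rows}, this costs at most $\sqrt6$. Repeat for as long as possible. Each remaining singleton then has an incoming arrow, and there are as many arrows as singletons. So the remaining arrows form disjoint cycles of singletons, each of length at least $2$.

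A cycle of length $l$ contributes $\operatorname{tr}(Q^l)$ with $Q=\diag(|c_j|)W$. By~\eqref{eq:rows}, this is at most $\|Q\|_F^l\le6^{l/2}$. A larger block contributes $\sum_j|c_j|^{|B|}\le1$. This proves the claim.

The $t$th moment is therefore at most $(Ct^{L/2+4})^t$, and $L/2+4\le2L$.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The bounds on $x_{ai}$ and $\zeta_a$ follow from subgaussian tails and a union bound. Here $\zeta_a$ is centered for $a\ge2$, while $\E\zeta_1$ is $\sqrt{2/\pi}$ or $1$.

For $V$ we use a standard decoupling argument; compare~\cite{Ver12}. The proof for $V'$ is identical. Write $v_a=v(x_a)$, so that $\E v_av_a^\top=I/N$, and let $\Delta=\big\|\,\|V^\top V-I\|\,\big\|_t<\infty$. Both $\|v_a\|^2-1$ and $\ip{v_a,v_{a'}}$, for $a\ne a'$, are polynomials of degree at most $2\ell$. Their second moments are $O(1/d_0)$ and $1/N$. Since $m^{2/t}=O(1)$, inequality~\eqref{eq:bonami} gives
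\[
\Big\|\max_a\big|\|v_a\|^2-1\big|\Big\|_t\le\frac{Ct^\ell}{\sqrt{d_0}}\le\frac Ct,
\qquad
\Big\|\max_{a\ne a'}\ip{v_a,v_{a'}}^2\Big\|_t\le\frac{Ct^{2\ell}}N .
\]

For $B\subseteq\{1,\dots,m\}$, let $V_B$ be $V$ with the columns outside $B$ set to zero. The off-diagonal part of $V^\top V$ is four times the average of $V_B^\top V_{B^c}$ over all $B$. Fix $B$ and condition on $V_B$. Apply~\eqref{eq:M1} to the matrices $V_B^\top v_av_a^\top V_B$ with $a\notin B$, and then integrate over $V_B$. Since $N\ge mt^{2\ell+3}$,
\[
\big\|\,\|V_B^\top V_{B^c}\|^2\big\|_t\le C\,\frac mN\big(1+\Delta+t^{2\ell+1}\big)\le\frac{C(1+\Delta)}{t^2}.
\]
Adding the diagonal part gives $\Delta\le C\sqrt{1+\Delta}/t$, and so $\Delta=O(1/t)$. By Markov's inequality, $\|V^\top V-I\|\le e\Delta$ with probability at least $1-e^{-t}$.
\end{proof}

\end{document}
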